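# QUASI-MONOTONICITY, CONVEX LYAPUNOV FUNCTIONS AND THE STABILITY OF PROJECTED DYNAMICAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous quasi-monotone mapping on a closed convex subset $D$ of a Hilbert space. Assume the Harker-Pang condition, which is automatic when $D$ is bounded. We prove that the associated variational inequality has a solution $x^*$ such that $\|x-x^*\|^2$, corrected by a convex Lipschitz term, is non-increasing along every trajectory of the projected dynamical system. No strict stationary point or Minty solution is required, and the monotone attractor theorem of Isac and Cojocaru is the case of zero correction. We deduce a dynamical characterization of continuous quasi-monotone mappings. Under the same assumptions in $R^n$, we also obtain a linear stability estimate.

**AMS Subject Classification:** 47J20, 34A60, 34D20, 90C33.

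## 1. INTRODUCTION

A solution of a variational inequality, or of a complementarity problem, describes a system at rest. To learn what happens after a disturbance, one studies the *local projected dynamical system* whose stationary points are these solutions [12]. For a mapping $f$ on a closed convex subset $D$ of a Hilbert space, its trajectories satisfy

$$\frac{dx}{dt}\in -f(x)-N_D(x). \tag{1}$$

Isac and Cojocaru [7, Theorems 22, 23, 25 and 26] proved that the distance to a stationary point $x^*$ does not increase along the viable, or weak viable, solutions of (1). They assume either that $f$ is pseudo-monotone, or that $f$ is quasi-monotone and $x^*$ is a *strict* stationary point.

Each of these assumptions makes $x^*$ a *Minty solution*, that is, $\langle f(x),x-x^*\rangle\ge0$ for all $x\in D$. It is now known that, in $R^n$, the Minty solutions are precisely the global monotone attractors (see [13] and the survey [14]). Recent work on other dynamics for non-monotone problems also measures progress by the distance to such a point [3], [18].

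Quasi-monotonicity alone does not provide a Minty solution. John [9] showed that one exists on every compact convex subset exactly when $f$ is *properly* quasi-monotone. Aussel and Hadjisavvas [1] showed that a quasi-monotone operator on a weakly compact convex set has a *local* Minty solution. This gives a monotone attractor in some neighborhood, but it controls neither the size of that neighborhood nor the trajectories starting outside it.

In this paper we obtain global stability without strictness and without Minty solutions. We assume that $f$ is continuous and quasi-monotone, and that, for some $y_0\in D$ and $\rho\ge0$, we have $\langle f(x),x-y_0\rangle\ge0$ at all points of $D$ with $\|x-y_0\|>\rho$. Our main result, Theorem 9, gives a solution $x^*$ and a strongly convex Lyapunov function on the whole of $D$. As a consequence, every trajectory satisfies

$$\|x(t)-x^*\|^2\le\|x(0)-x^*\|^2+7\rho\,\|x(0)-x^*\|.$$

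The hypotheses of [7] correspond to $\rho=0$. Among continuous mappings, quasi-monotonicity is also necessary for such a Lyapunov function to exist under all bounded convex constraints.

We then give an additive estimate for bounded $D$, whose constant is optimal in the plane. In $R^n$ we give a linear estimate with constant $n$, and a dimension-free estimate which is linear up to a logarithm. An example shows that the distance itself may fail to be monotone for every choice of $x^*$.

Our Lyapunov functions are modelled on the extremal functions by which Isbell [8] defined the injective hull of a metric space. We construct them from a maximum principle for pairs of trajectories and the fixed point theorem of Sine [15] and Soardi [16]. The last section contains comments and open problems.

## 2. PRELIMINARIES

Throughout, $(H,\langle\cdot,\cdot\rangle)$ is a real Hilbert space, $D\subset H$ is non-empty, closed and convex, and $f:D\to H$ is continuous. We write $B(c,r)$ for a closed ball and $P_D$ for the projection onto $D$. The normal cone at $x\in D$ is

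$$N_D(x)=\{v\in H\mid \langle v,y-x\rangle\le0\text{ for all }y\in D\}.$$

For $x\in D$ and $v\in H$, the limit $\Pi_D(x,v)=\lim_{h\to0^+}(P_D(x+hv)-x)/h$ exists [17].

The problem $VI(f,D)$ asks for a point $x\in D$ with $0\in f(x)+N_D(x)$. When $D$ is a cone, this is the complementarity problem defined by $f$ and $D$.

We need three classical results.

**THEOREM 1.** [SINE-SOARDI] *Let $X$ be a non-empty set and let $L\le U$ be bounded real functions on $X$. Every self-mapping of $\{W:X\to R\mid L\le W\le U\}$ which is non-expansive for the supremum norm has a fixed point.*

*Proof.* See [15], [16], or [2] for all bounded hyperconvex spaces. $\square$

The next result comes from Kirszbraun's argument [11].

**PROPOSITION 2.** *Let $\{B(c_i,r_i)\}$ be a family of balls with centers in $D$ such that $\|c_i-c_j\|^2\le r_i^2+r_j^2$ for all $i,j$. Then the balls have a common point in $D$.*

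*Proof.* By weak compactness we may suppose that the family is finite. Let $z$ minimize $\max_i(\|z-c_i\|^2-r_i^2)$ on $H$, with minimum value $m$. The optimality condition expresses $z$ as a convex combination $\sum\lambda_ic_i$ over the indices attaining the maximum. Hence $z\in D$ and

$$m=\sum_i\lambda_i(\|z-c_i\|^2-r_i^2)=\frac12\sum_{i,j}\lambda_i\lambda_j(\|c_i-c_j\|^2-r_i^2-r_j^2)\le0.\qquad\square$$

The last one underlies Jung's theorem [10].

**PROPOSITION 3.** *If $0$ is a convex combination of unit vectors of $R^n$, then two of these vectors have inner product at most $-1/n$.*

*Proof.* By Carathéodory's theorem, $\sum\lambda_iu_i=0$ for a convex combination with at least two and at most $n+1$ positive weights. If all inner products exceeded $-1/n$, then $\|\sum\lambda_iu_i\|^2>(1+\frac1n)\sum\lambda_i^2-\frac1n\ge0$, a contradiction. $\square$

## 3. QUASI-MONOTONE OPERATORS AND THEIR TRAJECTORIES

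The mapping $f$ is *quasi-monotone* if there are no $x,y\in D$ with

$$\langle f(x),x-y\rangle<0\quad\text{and}\quad\langle f(y),y-x\rangle<0. \tag{2}$$

**DEFINITION 1.** *Let $y_0\in D$ and $\rho\ge0$. The mapping $f$ satisfies the Harker-Pang condition with center $y_0$ and radius $\rho$ if $\langle f(x),x-y_0\rangle\ge0$ for all $x\in D$ with $\|x-y_0\|>\rho$.*

This is condition (HP) of [7] for the singleton $\{y_0\}$. It holds whenever $D\subset B(y_0,\rho)$.

By a *trajectory* we mean a function with values in $D$ of one of the following three kinds. The first two are the solutions of (1) considered in [7].

- A *viable solution* is a locally absolutely continuous function on an interval which satisfies (1) almost everywhere.
- A *weak viable solution* is a function on an interval whose difference quotients converge weakly, at every $t$, to an element $x'_w(t)$ of $-f(x(t))-N_D(x(t))$. It is norm continuous, by the uniform boundedness principle.
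- A *proximal sequence* is defined at consecutive integer times and satisfies $x(k-1)-x(k)\in h_kf(x(k))+N_D(x(k))$, with arbitrary $h_k>0$.

The following notion lets us treat them together.

**DEFINITION 2.** *A path is a continuous mapping $\gamma:I\to D$, where $I\subset R_+$ is compact and contains $0$, with the following property. If $s\in I$, $s>0$, $y\in D$, $\varepsilon>0$, and the function $\tau\mapsto\|\gamma(\tau)-y\|^2-\varepsilon\tau$ attains its maximum over $I\cap[0,s]$ at $s$, then*

$$\langle f(\gamma(s)),\gamma(s)-y\rangle<0.$$

We write $a\rightsquigarrow b$ if some path starts at $a$ and passes through $b$. Taking $I=\{0\}$ shows that $a\rightsquigarrow a$. We also use $\gamma$ to denote the image of the path.

**PROPOSITION 4.** *If $x$ is a trajectory and $s\le t$, then $x(s)\rightsquigarrow x(t)$.*

*Proof.* After shifting time, it suffices to show that a trajectory restricted to the times in $[0,T]$ is a path. Let $s,y,\varepsilon$ be as in Definition 2, and put $\varphi(\tau)=\|x(\tau)-y\|^2$. Then $\varepsilon(s-\tau)\le\varphi(s)-\varphi(\tau)$ for $\tau\le s$.

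For a viable solution, the definition of $N_D$ gives

$$\varphi(s)-\varphi(\tau)\le-2\int_\tau^s\langle f(x(u)),x(u)-y\rangle\,du.$$

Dividing by $s-\tau$ and letting $\tau\to s^-$, we obtain $\varepsilon\le-2\langle f(x(s)),x(s)-y\rangle$.

In the other cases we use $\varphi(s)-\varphi(\tau)\le2\langle x(s)-x(\tau),x(s)-y\rangle$. For a weak viable solution it gives

$$\varepsilon\le2\langle x'_w(s),x(s)-y\rangle\le-2\langle f(x(s)),x(s)-y\rangle.$$

For a proximal sequence, the choice $\tau=s-1$ gives $\varepsilon\le-2h_s\langle f(x(s)),x(s)-y\rangle$. $\square$

**PROPOSITION 5.** *Suppose that $f$ satisfies the Harker-Pang condition with center $y_0$ and radius $\rho$. If $a\rightsquigarrow b$, then $\|b-y_0\|\le\max\{\rho,\|a-y_0\|\}$.*

*Proof.* Suppose not, and let $\gamma$ be a path from $a$ through $b$. For small $\varepsilon>0$, a maximum point $s$ of $\|\gamma(\tau)-y_0\|^2-\varepsilon\tau$ satisfies $\|\gamma(s)-y_0\|>\max\{\rho,\|a-y_0\|\}$. Thus $s>0$, and $\langle f(\gamma(s)),\gamma(s)-y_0\rangle<0$, contrary to Definition 1. $\square$

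The next theorem says that the largest distance between two paths is attained with one of them at its starting point.

**THEOREM 6.** [Maximum Principle] *Let $f$ be quasi-monotone, and let $\gamma,\gamma'$ be paths, possibly equal, starting at $a,a'$. For all $b\in\gamma$ and $b'\in\gamma'$,*

$$\|b-b'\|\le\max\Big\{\max_{q\in\gamma}\|q-a'\|,\ \max_{q\in\gamma'}\|q-a\|\Big\}.$$

*Proof.* Given $\varepsilon>0$, let $(s,t)$ maximize $\|\gamma(s)-\gamma'(t)\|^2-\varepsilon(s+t)$. If $s>0$ and $t>0$, then Definition 2, applied to each path, shows that $\gamma(s)$ and $\gamma'(t)$ satisfy (2). Therefore $s=0$ or $t=0$. Letting $\varepsilon\to0$ gives the result. $\square$

We also need to recognize solutions of $VI(f,D)$ from the relation $\rightsquigarrow$.

**PROPOSITION 7.** *Let $f$ be quasi-monotone and $a\in D$. For all small $h>0$ there exists $b_h\in D$ such that*

$$a-b_h\in hf(b_h)+N_D(b_h),\qquad \lim_{h\to0^+}\frac{b_h-a}{h}=\Pi_D(a,-f(a)).$$

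*In particular, if $a\rightsquigarrow b$ holds only for $b=a$, then $a$ solves $VI(f,D)$.*

*Proof.* Choose $r,M>0$ with $\|f\|\le M$ on $C=D\cap B(a,r)$, and let $0<h<r/M$. For each non-empty finite set $F\subset C$, the finite-dimensional Hartman-Stampacchia theorem [6] gives $x_F\in\operatorname{conv}F$ such that

$$\langle hf(x_F)+x_F-a,\ x_F-y\rangle\le0\quad\text{for all }y\in F. \tag{3}$$

We take limits along an ultrafilter containing all the sets $\{F\mid y\in F\}$, $y\in C$. Let $b\in C$ and $v$ be the weak limits of $x_F$ and $f(x_F)$, and let $\alpha=\lim_F\langle f(x_F),x_F-b\rangle$.

We claim that $\alpha\ge0$. Otherwise we can fix $F$ such that both $\langle f(x_F),x_F-b\rangle$ and $\alpha+\langle v,b-x_F\rangle$ are negative. These two numbers are the limits in $G$ of $\langle f(x_F),x_F-x_G\rangle$ and $\langle f(x_G),x_G-x_F\rangle$. Hence some pair $x_F,x_G$ satisfies (2), which is impossible.

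Now (3) with $y=b$ gives $h\alpha+\lim_F\|x_F-b\|^2\le0$, so $x_F\to b$ in norm. By continuity, $\langle hf(b)+b-a,b-y\rangle\le0$ for all $y\in C$. The choice $y=a$ gives $\|b-a\|\le hM<r$, so by convexity the inequality extends to all $y\in D$. This is the required inclusion for $b_h=b$.

The inclusion means that $b_h=P_D(a-hf(b_h))$. Therefore

$$\|b_h-P_D(a-hf(a))\|\le h\|f(b_h)-f(a)\|=o(h),$$

which gives the limit. Finally, $a\rightsquigarrow b_h$ by Proposition 4, and $b_h=a$ implies $0\in f(a)+N_D(a)$. $\square$

## 4. CONVEX LYAPUNOV FUNCTIONS AND THE STABILITY OF EQUILIBRIUM

We call a set $X\subset D$ *invariant* if $a\in X$ and $a\rightsquigarrow b$ imply $b\in X$. A real function $W$ is a *Lyapunov function on* such a set $X$ if $W(b)\le W(a)$ whenever $a\in X$ and $a\rightsquigarrow b$. By Proposition 4, it is then non-increasing along every trajectory in $X$.

**THEOREM 8.** *Let $f$ be quasi-monotone and let $X\subset D$ be non-empty, bounded and invariant. Let $L\ge0$ be a bounded Lyapunov function on $X$, and let $p\in\{1,2\}$. Then there exists a bounded Lyapunov function $W$ on $X$ such that*

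$$W(x)=\max\Big\{L(x),\ \sup_{y\in X}\big(\|x-y\|^p-W(y)\big)\Big\}\quad\text{for all }x\in X. \tag{4}$$

*Proof.* Let $c=\max\{\sup L,(\operatorname{diam}X)^p\}$. For a function $W$ with $L\le W\le c$, define

$$W^-(x)=\inf\{W(a)\mid a\in X,\ a\rightsquigarrow x\},$$

$$TW(x)=\max\Big\{L(x),\ \sup_{y\in X}\big(\|x-y\|^p-W^-(y)\big)\Big\}.$$

Since $L$ is a Lyapunov function and $x\rightsquigarrow x$, we have $L\le W^-\le W$. Hence $L\le TW\le c$. The mapping $T$ is non-expansive for the supremum norm, so Theorem 1 provides $W$ with $TW=W$. In particular,

$$\|x-y\|^p\le W(x)+W^-(y)\quad\text{for all }x,y\in X. \tag{5}$$

Let $a,a'\in X$, $a\rightsquigarrow x$ and $a'\rightsquigarrow y$. By Theorem 6, after exchanging the two paths if necessary, there is a point $q$ with $a\rightsquigarrow q$ and $\|x-y\|\le\|q-a'\|$. Since $q\in X$, inequality (5) gives

$$\|x-y\|^p\le W(a')+W^-(q)\le W(a')+W(a).$$

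Taking the infimum over $a$ and $a'$, we obtain $\|x-y\|^p\le W^-(x)+W^-(y)$. Together with $W^-\ge L$, this says that $W^-\ge TW=W$.

Thus $W^-=W$. This equality means that $W$ is a Lyapunov function, and it turns $TW=W$ into (4). $\square$

We can now prove the main result. We denote by $V'(x;v)$ the one-sided directional derivative of a convex function $V$.

**THEOREM 9.** *Let $D$ be a non-empty closed convex subset of a Hilbert space $H$. Let $f:D\to H$ be continuous and quasi-monotone, and suppose that it satisfies the Harker-Pang condition with center $y_0$ and radius $\rho$. Then there exist a solution $x^*\in B(y_0,\rho)$ of $VI(f,D)$ and a convex $7\rho$-Lipschitz function $g:H\to R_+$ with $g(x^*)=0$, such that*

$$V(x)=\|x-x^*\|^2+g(x)$$

*has the following properties:*

- (i) *$V$ is non-increasing along every viable solution, every weak viable solution and every proximal sequence;*
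- (ii) *$V'(x;\Pi_D(x,-f(x)))\le0$ for every $x\in D$.*

*Consequently, for every trajectory and all $s\le t$,*

$$\|x(t)-x^*\|^2\le\|x(s)-x^*\|^2+7\rho\,\|x(s)-x^*\|. \tag{6}$$

*Proof.* We may suppose that $y_0=0$. Put

$$X=D\cap B(0,\tfrac52\rho),\qquad \ell(r)=(r-\rho)(r+6\rho),\qquad L(x)=\max\{0,\ell(\|x\|)\}.$$

The function $\ell$ is increasing on $R_+$, and $L(x)=\ell(\max\{\rho,\|x\|\})$. By Proposition 5, $X$ is invariant and $L$ is a Lyapunov function on $X$. Let $W$ be given by Theorem 8 with $p=2$.

First we find $x^*$. For $y,y'\in X$ we have

$$\|y-y'\|^2\le W(y)+W(y'),\qquad \|y\|^2\le L(y)+\rho^2\le W(y)+\rho^2.$$

By Proposition 2, the ball $B(0,\rho)$ and the balls $B(y,\sqrt{W(y)})$, $y\in X$, have a common point $x^*\in D$. Then $x^*\in X$, and (4) gives $W(x^*)=0$.

Next, define on $H$

$$V(x)=\max\Big\{\ell(\|x\|),\ \sup_{y\in X}\big(\|x-y\|^2-W(y)\big)\Big\}.$$

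The choice $y=x^*$ shows that $V(x)\ge\|x-x^*\|^2\ge0$. Hence $V=W$ on $X$, by (4). The function $g=V-\|\cdot-x^*\|^2$ is therefore non-negative and vanishes at $x^*$. It is a supremum of functions which, up to additive constants, are

$$5\rho\|x\|+2\langle x,x^*\rangle\qquad\text{and}\qquad2\langle x,x^*-y\rangle,\quad y\in X.$$

Each of these is convex and $7\rho$-Lipschitz, and so is $g$.

Now we show that $V$ is a Lyapunov function on all of $D$. Let $a\rightsquigarrow b$. If $a\in X$, then $V(b)=W(b)\le W(a)=V(a)$. Otherwise $r=\|a\|>\frac52\rho$. Proposition 5 gives $\|b\|\le r$, so $\ell(\|b\|)\le\ell(r)$. Moreover, for $y\in X$,

$$\begin{aligned}\|b-y\|^2-W(y)&\le(r+\|y\|)^2-\ell(\|y\|)=r^2+(2r-5\rho)\|y\|+6\rho^2\\&\le r^2+5\rho r-\tfrac{13}{2}\rho^2\le\ell(r).\end{aligned}$$

Thus $V(b)\le\ell(r)\le V(a)$. By Proposition 4 this proves (i), and (6) follows from $0\le g(x)\le7\rho\|x-x^*\|$.

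Finally, we use Proposition 7. We have $V(b_h)\le V(a)$ for every $a\in D$, and $V$ is locally Lipschitz, so (ii) follows on letting $h\to0^+$. If $x^*\rightsquigarrow b$, then $\|b-x^*\|^2\le V(b)\le V(x^*)=0$. Hence $x^*$ solves $VI(f,D)$. $\square$

**REMARK.** Let $y_0$ solve $VI(f,D)$. Suppose that $f$ is pseudo-monotone, or that $f$ is quasi-monotone and $y_0$ is strict, i.e. $\langle f(y_0),x-y_0\rangle>0$ for all $x\in D\setminus\{y_0\}$. In both cases Definition 1 holds with $\rho=0$. Theorem 9 then gives $x^*=y_0$ and $g=0$, and we recover Theorems 22, 23, 25 and 26 of [7] for continuous $f$. Since $D$ may be a cone, the theorem also applies to complementarity problems.

**REMARK.** When $\rho>0$, the solution $x^*$ cannot be prescribed. For the quasi-monotone mapping $f(x)=x^2$ on $[-1,1]$, the solution $0$ is unstable.

Theorem 9 has a converse, which is a dynamical counterpart of the result of John [9].

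**COROLLARY 10.** *For a continuous mapping $f:D\to H$, the following are equivalent:*

- (i) *$f$ is quasi-monotone;*
- (ii) *on every non-empty bounded closed convex set $C\subset D$ there is a strictly convex real function which is non-increasing along all viable solutions of $dx/dt\in-f(x)-N_C(x)$.*

*Proof.* Theorem 9, applied on $C$, shows that (i) implies (ii).

Conversely, suppose that $x,y$ satisfy (2). Let $C=[x,y]$ and $z_\theta=x+\theta(y-x)$. For $0<\theta<1$ the inclusion reduces to the scalar equation

$$\dot\theta=-\langle f(z_\theta),y-x\rangle/\|y-x\|^2.$$

Its right-hand side is continuous on $[0,1]$, negative at $0$ and positive at $1$. Hence, for small $\theta>0$, one viable solution goes from $z_\theta$ to $x$ in finite time and stays there, and another goes from $z_{1-\theta}$ to $y$. A function $V$ as in (ii) would satisfy $V(x)+V(y)\le V(z_\theta)+V(z_{1-\theta})$, contrary to strict convexity. $\square$

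## 5. FURTHER ESTIMATES OF THE DISTANCE TO EQUILIBRIUM

We complement (6) in two situations.

**(I). The set $D$ is bounded.**

Put $\kappa=\sqrt{2n/(n+1)}$ if $\dim H=n$, and $\kappa=\sqrt2$ if $H$ is infinite dimensional.

**THEOREM 11.** *Let $f$ be continuous and quasi-monotone, and let $D$ have finite diameter $d$. Then $VI(f,D)$ has a solution $x^*$ such that, for every trajectory and all $s\le t$,*

$$\|x(t)-x^*\|\le\|x(s)-x^*\|+(\kappa-1)d.$$

*Proof.* Apply Theorem 8 with $X=D$, $L=0$ and $p=1$. The resulting Lyapunov function $W\ge0$ is convex and $1$-Lipschitz, and

$$\|x-y\|\le W(x)+W(y)\quad\text{for all }x,y\in D. \tag{7}$$

By weak compactness, $W$ attains its minimum $m$ at a point $x^*\in D$.

This point is unique. For $m=0$ this follows from (7). If $m>0$ and $c_1\ne c_2$ are minimizers, then their midpoint $c$ satisfies

$$\|c-y\|^2\le(W(y)+m)^2-\tfrac14\|c_1-c_2\|^2\quad\text{for all }y\in D.$$

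Since $W$ is bounded, (4) gives $W(c)<m$, a contradiction. It follows that $x^*\rightsquigarrow b$ only for $b=x^*$, so $x^*$ solves $VI(f,D)$ by Proposition 7.

If $a\rightsquigarrow b$, then

$$\|b-x^*\|\le W(b)+m\le W(a)+m\le\|a-x^*\|+2m.$$

It remains to prove that $2m\le(\kappa-1)d$. By (4) and weak compactness, it suffices to find, for any $y_1,\dots,y_k\in D$, a point $z\in D$ at which

$$\mu=\max_i\big(\|z-y_i\|-W(y_i)\big)\le\tfrac12(\kappa-1)d.$$

Let $z$ minimize this maximum on $H$. Replacing $z$ by $P_D(z)$, we may suppose that $z\in D$. If $\mu\le0$, we are done. If $\mu>0$, then $r_i=\|y_i-z\|>0$ for the indices attaining the maximum, and $0$ is a convex combination of the corresponding vectors $(y_i-z)/r_i$.

Apply Proposition 3 in the span of these vectors, whose dimension we call $N$. For two such indices we obtain

$$\|y_i-y_j\|^2\ge r_i^2+r_j^2+\frac2Nr_ir_j\ge\frac{N+1}{2N}(r_i+r_j)^2\ge\frac{(r_i+r_j)^2}{\kappa^2}.$$

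By (7), $2\mu=r_i+r_j-W(y_i)-W(y_j)\le(\kappa-1)\|y_i-y_j\|\le(\kappa-1)d$. $\square$

**(II). The space $H$ is Euclidean.**

For a small initial distance $\delta$, estimate (6) bounds the later distances by a multiple of $\sqrt{\rho\delta}$. In $R^n$ the square root can be removed.

**THEOREM 12.** *Let $H=R^n$, and let $f$ satisfy the assumptions of Theorem 9 with $\rho>0$. Let $\omega$ be either of the functions*

$$\omega(\delta)=n\delta,\qquad\qquad\omega(\delta)=25\,\delta\ln(e+\rho/\delta),$$

*with $\omega(0)=0$. Then $VI(f,D)$ has a solution $x^*\in B(y_0,\rho)$ such that, for every trajectory and all $s\le t$,*

$$\|x(t)-x^*\|\le\omega(\|x(s)-x^*\|).$$

*Proof.* Suppose that $y_0=0$, and put $K=D\cap B(0,\rho)$. The second function has derivative $25(\ln(e+u)-u/(e+u))\ge25$, where $u=\rho/\delta$. Thus in both cases $\sigma=\omega^{-1}$ is increasing and $1$-Lipschitz on $R_+$.

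For a path $\gamma$ starting at $a$, consider the relatively open set

$$U_\gamma=\Big\{z\in K\ \Big|\ \|a-z\|<\sigma\big(\max_{q\in\gamma}\|q-z\|\big)\Big\}.$$

A point of $K$ lying in no $U_\gamma$ satisfies the required estimate, and it solves $VI(f,D)$ by Proposition 7. We therefore assume that these sets cover $K$, and seek a contradiction.

Choose a finite subcover and a subordinate continuous partition of unity $\{\lambda_\gamma\}$. Let $F_\gamma(z)$ be the convex hull of the points of $\gamma$ farthest from $z$. The set-valued mapping

$$w\mapsto\sum_\gamma\lambda_\gamma(P_Kw)\,F_\gamma(P_Kw)$$

is upper semicontinuous, has non-empty compact convex values, and has bounded range. By Kakutani's theorem it has a fixed point $w$. Put $z=P_Kw$. Then $w$ is a convex combination of finitely many points $b_i$, $i\ge1$, where $b_i$ is a point farthest from $z$ on a path $\gamma_i$ with $z\in U_{\gamma_i}$. The paths need not be distinct. Let $a_i$ be the starting point of $\gamma_i$, and put

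$$r_i=\|b_i-z\|,\qquad\delta_i=\|a_i-z\|<\sigma(r_i),\qquad u_i=\frac{b_i-z}{r_i},\qquad\beta_i=\frac{\sigma(r_i)}{r_i}\le1.$$

Since $0\in D$ is interior to $B(0,\rho)$, the sum rule for normal cones gives $w-z=v+\nu z$. Here $v\in N_D(z)$, $\nu\ge0$, and $\nu=0$ unless $\|z\|=\rho$. As $w$ and $0$ belong to $D$,

$$\|v\|^2=\langle v,w-z\rangle+\nu\langle v,0-z\rangle\le0.$$

Hence $w-z-\nu z=0$. So $0$ is a convex combination of the unit vectors $u_i$, where we include $u_0=-z/\rho$ if $\|z\|=\rho$.

We now bound their inner products from below. If $i,j\ge1$ and $r_i\le r_j$, then Theorem 6 and the Lipschitz property of $\sigma$ give

$$\|b_i-b_j\|\le\max\{r_i+\delta_j,\ r_j+\delta_i\}<r_j+\sigma(r_i).$$

Squaring, we obtain

$$\langle u_i,u_j\rangle>(1-\beta_i^2)\frac{r_i}{2r_j}-\beta_i. \tag{8}$$

Proposition 5 gives $\|b_i\|\le\rho+\delta_i$. Therefore, when $u_0$ is present,

$$\langle u_0,u_i\rangle\ge\frac{\rho-\|b_i\|}{r_i}>-\beta_i. \tag{9}$$

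If $\omega(\delta)=n\delta$, then $\beta_i=1/n$, and (8) and (9) contradict Proposition 3.

For the second function, $\sigma(r)\le r/25$. From $r_i\le2\rho+\delta_i<2\rho+r_i/25$ we get $25\rho/r_i>12>e^2$. Put $k_i=\lfloor\ln(25\rho/r_i)\rfloor\ge2$ for $i\ge1$, and $k_0=1$. Then

$$\beta_i=\frac1{25\ln(e+\rho/\sigma(r_i))}\le\frac1{25k_i}\qquad(i\ge1).$$

If $k_i=k_j\ge2$, then $r_i/r_j>1/e$, so the first term on the right of (8) exceeds $1/6$. Hence, for all indices,

$$\langle u_i,u_j\rangle\ge\frac16\,\mathbf 1_{\{k_i=k_j\}}-\frac1{25\max\{k_i,k_j\}}.$$

In the vanishing convex combination of the $u_i$, let $m_k$ be the total weight of the indices with $k_i=k$, and let $A_k=(m_1+\dots+m_k)/k$. Hardy's inequality $\sum A_k^2\le4\sum m_k^2$ [5] and the Cauchy-Schwarz inequality give

$$\sum_{k,l}\frac{m_km_l}{\max\{k,l\}}\le2\sum_km_kA_k\le4\sum_km_k^2.$$

The squared norm of that combination is therefore at least $(\frac16-\frac4{25})\sum m_k^2>0$, a contradiction. $\square$

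## 6. AN EXAMPLE WITHOUT GLOBAL MONOTONE ATTRACTOR

Let $K\subset R^2$ be a Reuleaux triangle of width $1$. It has width $1$ in every direction, diameter $1$ and circumradius $1/\sqrt3$. Let $Q$ be the rotation by $\pi/2$, and for $\varepsilon>0$ put

$$f(x)=Q(x-P_Kx),\qquad D=K+B(0,\varepsilon).$$

**PROPOSITION 13.** *The mapping $f$ is Lipschitz and quasi-monotone. There is a periodic viable solution of (1) such that, for every $z\in D$, there are times $s<t$ with*

$$\|x(s)-z\|\le1-\frac1{\sqrt3}+\varepsilon,\qquad\|x(t)-z\|\ge\frac1{\sqrt3}+\varepsilon.$$

*Proof.* The mapping $f$ is Lipschitz because $P_K$ is. Suppose that $x,y$ satisfy (2), so that $x,y\notin K$. Choose positively oriented orthonormal coordinates in which $P_Kx=(0,0)$ and $x=(\alpha,0)$, with $\alpha>0$. Then $K$ lies in the strip $[-1,0]\times R$ and meets both of its edges. Since $\operatorname{diam}K=1$, it meets them only at $(0,0)$ and $(-1,0)$.

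Let $q=P_Ky$ and $v=y-q\ne0$. The point $(q_1,0)$ belongs to $K$, so $v_2q_2\ge0$. If $v_2=0$, then $q$ lies on an edge of the strip, and so $q_2=0$. The inequality $0<\langle f(x),y-x\rangle=\alpha(q_2+v_2)$ therefore forces $v_2>0$, that is,

$$\langle Q(x-P_Kx),\ y-P_Ky\rangle>0.$$

By (2), the same holds with $x$ and $y$ exchanged. This is impossible because $Q$ is skew-symmetric. Thus $f$ is quasi-monotone.

The gradient of $\frac12\operatorname{dist}(x,K)^2$ is $x-P_Kx$, which is orthogonal to $f(x)$. Hence a solution of $\dot x=-f(x)$ starting on $\partial D$ stays there, and it runs periodically through this closed curve with speed $\varepsilon$.

Let $m$ and $M$ be the least and the greatest distance from $z\in D$ to a point of $\partial D$. From $D\subset B(z,M)$ we get $M\ge1/\sqrt3+\varepsilon$. From $B(z,m)\subset D$ we get $M+m\le\operatorname{diam}D=1+2\varepsilon$. Both inequalities of the statement follow. $\square$

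**REMARK.** In this example no point of $D$ has non-increasing distance along all trajectories. So there is no Minty solution and no strict stationary point, while Theorems 9, 11 and 12 apply, with $\rho=1/\sqrt3+\varepsilon$. Letting $\varepsilon\to0$ gives three lower bounds:

- the constant $7$ in (6) cannot be replaced by $3/5$;
- the constant $\kappa-1=2/\sqrt3-1$ in Theorem 11 is optimal for $n=2$;
- the factor $2$ in Theorem 12 for $n=2$ cannot be replaced by a number smaller than $(1+\sqrt3)/2$.

## 7. COMMENTS AND OPEN PROBLEMS

Our estimates hold for every trajectory on its interval of definition, and the proofs use neither existence nor uniqueness of viable solutions. For Lipschitz $f$, both were established by Cojocaru and Jonker [4]. The solutions $x^*$ furnished by the different estimates are not claimed to coincide.

We do not know whether the square root resulting from (6), the growth of the factor $n$, or the logarithm in Theorem 12 is necessary. Is there an absolute constant $C$ such that, under the assumptions of Theorem 9, some solution satisfies $\|x(t)-x^*\|\le C\|x(0)-x^*\|$ along all trajectories? Proposition 13 shows that $C\ge(1+\sqrt3)/2$ would be required. We also leave open whether the constant in Theorem 11 is optimal in dimensions greater than two.
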